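# Three 0-1 knapsack constraints with a single continuous variable can require exponentially many single-row cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cuts for mixed 0-1 programs are usually generated from one aggregated row at a time, in the expectation that further rounds will recover what a single row misses. We show that this can fail for three 0-1 knapsack constraints with one common continuous variable. For every large $n$ there is such a problem, with $n$ binary variables and nonnegative integer data at most $2^{n^2}$, on which $2^{n^{1/10}}$ single-row cuts close less than a $2^{-n^{1/10}}$ fraction of the integrality gap. One three-row cut closes all of it.

The single-row cuts may be arbitrary valid inequalities for mixed knapsack or single node flow relaxations. They may come from any aggregation of constraints and earlier cuts, and may be combined with branching on variables. The objective may not be added as a constraint. More generally, for each fixed $r$, the same bound holds for $r$-row cuts on problems with $r+2$ constraints. No complexity assumption is needed. The instances are shown to exist but are not constructed.

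**Key words.** mixed 0-1 knapsacks – single-row cuts – multi-row cuts – branch-and-cut – lower bounds

## 1. Introduction

This paper concerns the problem $\max\{cy-s:(y,s)\in Y^m\}$, where

$$Y^m=\left\{(y,s)\in\{0,1\}^n\times R_+ :\ a^iy\le b_i+s,\quad i=1,\dots,m\right\}.$$

The set $Y^1$ is the mixed 0-1 knapsack set of Marchand and Wolsey [17]. They derived five families of facets for it, and used it as a relaxation of the single node flow set and of a general mixed 0-1 row. Together with row aggregation [18], this has become a standard way to generate cuts. One combines rows, merges the continuous variables, adds an inequality valid for the resulting row, and repeats. Fukasawa and Goycoolea [14] have tested the strongest form of the cutting step, in which any valid inequality of the row may be used.

We ask how much is lost by looking at one row at a time. In the long run nothing is lost. For mixed 0-1 sets, $n$ rounds of disjunctive cuts on single variables give the convex hull [1]. With general integer variables the split closures converge to it [20], [10]. Multi-row cuts are known to be stronger in two senses. They can be arbitrarily better than one round of split cuts [2], and with general integer variables they may have no exact derivation from split or multi-branch split cuts [4], [9]. Neither result rules out a good approximation by a moderate number of single-row cuts.

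Exponential lower bounds on the number of cuts are known for Chvátal–Gomory cuts [21], split cuts [7], and arbitrary 0-1 consequences of two inequalities [12]. Linear bounds on rank appear in [8], [13]. These instances have a growing number of rows. Filmus, Hrubeš and Lauria [12] also found systems of equations that are hard for Chvátal–Gomory cuts. Such a system can be aggregated into one row, but one exact knapsack cut then disposes of it. Moreover the monotone circuits behind the exponential bounds change only polynomially in size when gates with two inputs are replaced by gates with any fixed number of inputs [16].

We prove that $Y^3$ can require exponentially many exact single-row cuts, even to close a negligible part of the gap. The same holds for $Y^{r+2}$ and $r$-row cuts. The result allows large coefficients in the instance and branching on variables in the algorithm. It does not allow an objective cutoff to be used in deriving cuts.

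The continuous variable is the reason. A valid inequality $\pi y\le\pi_0+s$ cannot be rescaled without changing the coefficient of $s$, so the range of the data limits the useful range of $\pi$. Cut a knapsack equation with $\beta$-bit coefficients into three rows with $\beta/3$-bit coefficients. A single-row cut for these rows then depends on two linear forms with about $\beta/3$ bits each. A short derivation would therefore reduce one equation with $\beta$ bits to a few equations with about $2\beta/3$ bits. If this could always be repeated, every infeasible knapsack equation would have a short Chvátal–Gomory refutation, which is false.

In Section 2 we define the cuts, state the theorem and describe the instances. In Section 3 we bound the length of refutations of knapsack equations. In Section 4 we convert a derivation by cuts into such refutations. Section 5 completes the proof, and Section 6 discusses its limits.

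## 2. Cuts for the set $Y^m$

Let $\Phi$ be a nonempty face of $[0,1]^n$. A *relaxation over* $\Phi$ is a polyhedron $S\subseteq\Phi\times R_+$ that contains every point of $Y^m$ with $y\in\Phi$.

**Definition 1.** *An inequality is a $k$-term cut for $S$ if there are polytopes $D_1,\dots,D_k\subseteq\Phi$, together containing all vertices of $\Phi$, such that the inequality is valid for each set $S\cap(D_i\times R)$.*

The cut may have arbitrary real coefficients. We do not require that the terms $D_i$ can be found or checked efficiently. Split cuts are two-term cuts, and a cut read from any branching tree with $k$ leaves is a $k$-term cut.

Every 0-1 vector $y$ is feasible when $s$ is large. Hence $S$ projects onto $\Phi$ and is unbounded in the direction of $s$. It follows that a valid inequality or a cut for $S$ either holds on all of $\Phi\times R$, or can be written as $s\ge h(y)$ with $h$ affine.

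**Definition 2.** *i) Let $x_1,\dots,x_p$ be affine functions of $(y,s)$. Suppose that $S$ satisfies one linear equation or inequality in $(y,x)$, a bound $x_j\ge l_j(y)$ for each $j$, and a bound $x_j\le u_j(y)$ for some of the $j$, with $l_j,u_j$ affine. Take any inequality valid for all $(y,x)\in(\Phi\cap\{0,1\}^n)\times R^p$ satisfying these constraints, and substitute back for $x$. The result is a single-row cut for $S$.*

*ii) Take $r$ inequalities valid for $S$. Any inequality valid for all their solutions in $(\Phi\cap\{0,1\}^n)\times R_+$ is an $r$-row cut for $S$.*

The $x_j$ may be the slack variables of rows and of earlier cuts. Thus i) includes every valid inequality for the mixed knapsack, mixed 0-1 row and single node flow relaxations of [17], after any aggregation.

**Proposition 1.** *Every single-row cut is a two-term cut, and every $r$-row cut is an $(r+1)$-term cut.*

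*Proof.* Consider a single-row cut. A function $x_j$ with both bounds cannot depend on $s$, and we replace it by its expression in $y$. For the others put $\xi_j=x_j-l_j(y)$, and add a slack variable if the row is an inequality. The row becomes $g\xi=h(y)$ with $\xi\ge0$, and the cut becomes $\sigma\xi\ge\pi(y)$, where $h$ and $\pi$ are affine.

Let $\phi(t)=\inf\{\sigma\xi: g\xi=t,\ \xi\ge0\}$. At every vertex of $\Phi$ we have $\pi(y)\le\phi(h(y))<\infty$. Let $D_1$ and $D_2$ be the convex hulls of the vertices with $h\ge0$ and $h\le0$ respectively. As $\phi$ is positively homogeneous, $\phi(h(y))$ is affine on each $D_i$. So $\sigma\xi\ge\phi(h(y))\ge\pi(y)$ on $S\cap(D_i\times R)$.

For an $r$-row cut, discard the rows that do not involve $s$. Write the others as $s\ge h_i(y)$, and put $h_0=0$. The cut has the form $\sigma s\ge\pi(y)$ with $\sigma\ge0$. Let $D_i$ be the convex hull of the vertices of $\Phi$ at which $h_i$ is largest. Then $\sigma h_i\ge\pi$ at the vertices of $D_i$, and hence on $D_i$. □

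**Definition 3.** *A $k$-term tree is a branch-and-cut tree starting from the linear programming relaxation of $Y^m$. At each node cuts are added one at a time, each a $k$-term cut for the relaxation built so far. The node then either becomes a leaf, or passes its relaxation to two children, with $y_j=0$ and $y_j=1$ for some unfixed $y_j$. The size of the tree is the number of nodes plus the number of cuts. Its bound is the largest linear programming value at a leaf.*

A pure cutting plane algorithm gives a tree with one node. Let $V_{LP}$ and $V_{IP}$ be the values of the initial relaxation and of the mixed 0-1 problem.

**Theorem 1.** *There is an $n_0$ such that the following holds for all integers $n\ge n_0$ and $2\le k\le n^{1/200}$. There is a problem $\max\{cy-s:(y,s)\in Y^{k+1}\}$, with $n$ binary variables and nonnegative integer data at most $2^{n^2}$, such that*

*i) $V_{IP}\le V_{LP}-1$;*

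*ii) every $k$-term tree of size at most $2^{n^{1/10}}$ has bound greater than $V_{LP}-2^{-n^{1/10}}$.*

By Proposition 1, the case $k=2$ gives the statement about three constraints and single-row cuts. The case $k=r+1$ gives the statement about $r$-row cuts. On the other hand, $cy-s\le V_{IP}$ is itself a $(k+1)$-row cut.

We now describe the instances. Let $e_i(y)=g^iy-v_i$ for $i=1,\dots,m$, with $g^i\in Z^n_+$ and $v_i\in Z_+$. Call the system $e_1=\dots=e_m=0$ *admissible* if it has a solution in $[0,1]^n$ but none in $\{0,1\}^n$. The *associated problem* has data

$$c=\sum_{i=1}^m g^i,\qquad v=\sum_{i=1}^m v_i,\qquad a^i=c+g^i,\qquad b_i=v+v_i. \tag{1}$$

Put $e_0=-(e_1+\dots+e_m)$, and replace $s$ by the variable $z=v-(cy-s)=s+e_0(y)$. The rows and the bound $s\ge0$ become

$$z\ge e_i(y),\qquad i=0,\dots,m. \tag{2}$$

The $e_i$ sum to zero. So the minimum of $z$ over the relaxation is $0$, while $z\ge1$ whenever $y$ is a 0-1 vector. Hence $V_{LP}=v$ and $V_{IP}\le v-1$. We say that a tree *proves* $z\ge\gamma$ if its bound is at most $v-\gamma$.

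*Example 1.* The system $y_1+y_2=1$, $y_2+y_3=1$, $y_1+y_3=1$ is admissible. The associated problem is to maximize $2y_1+2y_2+2y_3-s$ subject to

$$\begin{aligned}3y_1+3y_2+2y_3&\le4+s\\ 2y_1+3y_2+3y_3&\le4+s\\ 3y_1+2y_2+3y_3&\le4+s.\end{aligned}$$

Here $V_{LP}=3$ and $V_{IP}=2$.

The function $E=e_1+3e_2+9e_3=10y_1+4y_2+12y_3-13$ has no 0-1 zero. By (2), $E\le13z$ and $-E=9e_0+8e_1+6e_2\le23z$. So the terms $E\ge1$ and $E\le-1$ give the cut $z\ge1/23$. The multipliers that keep the three equations apart have weakened the cut. Better cuts exist in this small example, but Theorem 1 shows that in general such a loss cannot be repaired cheaply. □

## 3. Refuting a knapsack equation

In this section there is no continuous variable. All polytopes are rational and lie in a unit cube. Braces, as in $\{f\le0\}$, denote the points of the cube that satisfy the conditions shown. Logarithms are to base 2.

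An affine function is *integral* if its $n+1$ coefficients, including the constant, are integers. We put $\|f\|=\max\{|f(y)|:y\in[0,1]^n\}$. The function $\lceil f\rceil$ is obtained by rounding up every coefficient, so on the cube

$$f\le\lceil f\rceil\le f+n+1. \tag{3}$$

A *Chvátal–Gomory (CG) cut* for a polytope $P$ is an inequality $f\ge0$, where $f$ is integral and $f>-1$ on $P$. A *refutation* is a sequence of CG cuts, each for the current polytope, that ends with the empty set. Let $\kappa(P)$ be one more than the least length of a refutation of $P$. In particular $\kappa(\emptyset)=1$.

### 3.1. Removing one face at a time

The following facts are standard. Part ii) is Schrijver's lifting of cuts from a face [22], in the form used in [3], [6] and [13].

**Proposition 2.** *Let $g$ be an integral affine function.*

*i) If an integral affine map sends $P'$ into $P$, then $\kappa(P')\le\kappa(P)$. In particular this holds if $P'\subseteq P$.*

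*ii) If $g\ge0$ on $P$, then $g\ge1$ can be derived with at most $\kappa(P\cap\{g=0\})$ CG cuts.*

*iii) $\kappa(P)\le\kappa(P\cap\{y_j=0\})+\kappa(P\cap\{y_j=1\})$.*

*iv) If $g$ varies by at most $w$ on $P$, then $\kappa(P)\le(w+3)\max_{u\in Z}\kappa(P\cap\{g=u\})$.*

*Proof.* For i), compose each cut with the map.

For ii), let $f\ge0$ be a CG cut for $P\cap\{g=0\}$. For a large integer $K$ we have $f+Kg>-1$ at every vertex of $P$. So $f+Kg\ge0$ is a CG cut for $P$ with the same effect on the face. Lifting a whole refutation in this way leaves a polytope on which $g>0$. One more cut gives $g\ge1$.

For iii), apply ii) to $y_j$ and refute what remains.

For iv), round up the minimum of $g$ with one cut, and then apply ii) to at most $w+1$ consecutive values of $g$. □

By iii), $\kappa(P)$ is finite when $P$ has no 0-1 point. Define

$$\Lambda(U)=\max\left\{\kappa(\{E=0\}):\ E\text{ integral},\ \|E\|\le U,\ E\text{ has no zero in }\{0,1\}^n\right\}$$

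for $U\ge1$. This is a nondecreasing function of $U$, and $n$ stays fixed throughout.

Part iv) is too costly for functions with large coefficients. We get around this by scaling, a device used by Eisenbrand and Schulz [11] to bound the Chvátal rank. Related replacements of an inequality by a few equations appear in [15] and [19]. For a positive integer $W$ let $N(W)=(n+1)(\lceil\log W\rceil+1)$.

**Proposition 3.** *Let $f$ be integral with $\|f\|\le W$. There is a list $G(f)$ of $N(W)$ integral affine functions such that*

*i) each $g\in G(f)$ satisfies $\|g\|\le W+2n+1$ and $\{g=0\}\subseteq\{f\le0\}$;*

*ii) from any polytope $P$ one can derive $f\ge1$ with at most $\sum_{g\in G(f)}\kappa(P\cap\{g=0\})$ CG cuts, provided that this sum is finite.*

*Proof.* Let $T=\lceil\log W\rceil$ and $f^t=\lceil f/2^t\rceil$. The list consists of the functions $f^t+u$ with $0\le t\le T$ and $0\le u\le n$. Part i) follows from (3).

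On the cube $f^T\ge-1\ge-n$. Suppose that $f^t\ge-n$ holds on the current polytope. Applying Proposition 2 ii) to the faces $f^t=-n,\dots,f^t=0$ in turn gives $f^t\ge1$. For real $x$ we have $\lceil2x\rceil\ge2\lceil x\rceil-1$. So if $t\ge1$, then

$$f^{t-1}\ge2f^t-(n+1)\ge-n,$$

and we can continue. The last stage gives $f=f^0\ge1$. □

**Proposition 4.** *Let $d_1,\dots,d_k$ be integral with $\|d_i\|\le W$, and suppose that $P=\{d_1\le0,\dots,d_k\le0\}$ has no 0-1 point. Then*

$$\kappa(P)\le(N(W)+1)^k\,\Lambda\big((W+2n+2)^k\big).$$

*Proof.* Let $K_j$ be the largest value of $\kappa$ on the polytopes

$$\{g_1=\dots=g_j=0,\ d_{j+1}\le0,\dots,d_k\le0\},\qquad g_i\in G(d_i).$$

Deriving $d_{j+1}\ge1$ refutes such a polytope. So Proposition 3 gives $K_j\le(N(W)+1)K_{j+1}$ for $j<k$.

To bound $K_k$, put $U=W+2n+2$ and $E=\sum_{i=1}^kU^{i-1}g_i$. As $\|g_i\|\le U-1$, we have $\|E\|<U^k$, and every 0-1 zero of $E$ is a common zero of the $g_i$. Such a point would lie in $P$, so there is none. Since $\{g_1=\dots=g_k=0\}\subseteq\{E=0\}$, we obtain $K_k\le\Lambda(U^k)$. □

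### 3.2. Small and large coefficients

Equations with small coefficients can be refuted by repeatedly halving the set of variables, as is done for parity systems in [6], [13].

**Proposition 5.** $\Lambda(U)\le2(2U+3)^{\lceil\log n\rceil}$.

*Proof.* Suppose that $E$ is integral, involves at most $2^t$ variables, varies by at most $2U$ on the cube, and has no 0-1 zero. We show that $\kappa(\{E=0\})\le2(2U+3)^t$. For $t=0$ use Proposition 2 iii).

Otherwise write $E=E_1+E_2$, where $E_1$ and $E_2$ are integral and involve disjoint sets of at most $2^{t-1}$ variables. Both vary by at most $2U$. Apply Proposition 2 iv) with $g=E_1$. On the slice $E_1=u$ we also have $E_2=-u$. At least one of these two equations has no 0-1 solution, and the induction hypothesis applies to it. □

For the lower bound we use a theorem of Pudlák. It combines his monotone interpolation theorem for cutting plane proofs with his lower bound for monotone real circuits. It is the only result that we use without proof.

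**Theorem 2** [21]. *Let $\omega=\lfloor\frac18(\nu/\log\nu)^{2/3}\rfloor$, and let the variables $p$ be indexed by the edges of the complete graph on $\nu$ nodes. Let $\mathcal A$ and $\mathcal B$ be systems of integral inequalities in $\ge$ form, of size polynomial in $\nu$, with only the variables $p$ in common. Suppose that $p$ has nonnegative coefficients in $\mathcal A$. Suppose also that $\mathcal A$ has a 0-1 solution whenever $p$ is an $\omega$-clique, and that $\mathcal B$ has one whenever $p$ is a complete $(\omega-1)$-partite graph. Then every refutation of the polytope defined in the unit cube by $\mathcal A$ and $\mathcal B$ has length $2^{\Omega((\nu/\log\nu)^{1/3})}$.*

The passage from this theorem to equations, by means of slack variables, follows an idea of [12].

**Proposition 6.** *For all sufficiently large $n$, $\Lambda(2^{n^2})\ge2^{n^{1/9}}$.*

*Proof.* Let $\nu=\lfloor n^{3/8}\rfloor$. Consider the following equations in 0-1 variables, where $i<j$ are nodes and $l=1,\dots,\omega-1$ are colours:

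$$\sum_iq_i=\omega,\qquad q_i+q_j=2u_{ij}+\tau_{ij}, \tag{4}$$

$$\sum_lr_{il}=1,\qquad r_{il}+r_{jl}+w_{ij}+\tau'_{ijl}+\tau''_{ijl}=2, \tag{5}$$

$$w_{ij}-u_{ij}=\sigma_{ij}. \tag{6}$$

They say that $u$ is an $\omega$-clique contained in an $(\omega-1)$-colourable graph $w$. So they have no 0-1 solution.

For large $n$ there are at most $n$ variables and at most $n$ equations, each of norm at most $\nu$. Add unused variables to reach $n$. Summing the equations with multipliers $1,\nu+1,(\nu+1)^2,\dots$ gives an equation $E=0$ with no 0-1 solution and $\|E\|<(\nu+1)^n\le2^{n^2}$.

Let $\mathcal A$ consist of (4) and $p\ge u$, and let $\mathcal B$ consist of (5) and $w\ge p$. Theorem 2 applies to the polytope $P'$ that they define. Dropping $p$, setting $\sigma=w-u$ and setting the unused variables to zero is an integral affine map from $P'$ into $\{E=0\}$. So $\kappa(\{E=0\})\ge\kappa(P')$ by Proposition 2 i). The claim follows because $\nu^{1/3}\sim n^{1/8}$. □

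## 4. From cuts to refutations

We now return to the system (2). A small tree proving a positive lower bound on $z$ will give a refutation of $\{e_1=\dots=e_m=0\}$. Its length is controlled by equations whose coefficients have about $k$ times as many bits as those of the $e_i$.

### 4.1. Chains

**Definition 4.** *A $k$-chain from $e_0,\dots,e_m$ is a sequence $\ell_1,\dots,\ell_L$ of real affine functions with the following property. For each $t$ there are $k$ convex combinations $h_1,\dots,h_k$ of $e_0,\dots,e_m,\ell_1,\dots,\ell_{t-1}$ such that*

$$\ell_t(y)\le\max_{1\le i\le k}h_i(y)\qquad\text{for all }y\in\{0,1\}^n. \tag{7}$$

**Proposition 7.** *Suppose that a $k$-term tree of size at most $Q$ proves $z\ge\gamma$ from (2). Let $\Phi$ be the face of a leaf, and let $\rho$ be the map that gives the variables fixed on $\Phi$ their fixed values. Then there is a $k$-chain from $e_0\circ\rho,\dots,e_m\circ\rho$, of length at most $Q$, that ends with the constant $\gamma$.*

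*Proof.* Consider the cuts on the path to the leaf. Those not involving $z$ are redundant. Write the others, in order, as $z\ge\ell_t(y)$.

Let $D_i$ be a nonempty term of the $t$-th cut. Validity on this term means that

$$\min_{y\in D_i}\ \Big(\max\{e_0(y),\dots,e_m(y),\ell_1(y),\dots,\ell_{t-1}(y)\}-\ell_t(y)\Big)\ge0.$$

By the minimax theorem, some convex combination $h_i$ of the functions in the maximum satisfies $h_i\ge\ell_t$ on $D_i$. The terms cover the vertices of $\Phi$, so the inequality in (7) holds at these vertices.

In the same way, the bound at the leaf gives a convex combination that is at least $\gamma$ on $\Phi$. Append the constant $\gamma$, and compose all the functions with $\rho$. □

### 4.2. Rounding a chain

The combinations in Definition 4 are convex because $z$ has coefficient one in every inequality. This has two consequences. No member of a chain can exceed the largest value of the $e_i$ on the cube. Also, rounding errors add along the chain instead of multiplying.

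**Proposition 8.** *Let $R$ and $Q$ be positive integers, and let $e_0,\dots,e_m$ be integral with $\|e_i\|\le R$. Suppose that some $k$-chain from them, of length at most $Q$, ends with the constant $1/Q$. Put*

$$M=(2n+3)Q^2,\qquad W=2nMR+n+2. \tag{8}$$

*Then $P=\{e_0\le0,\dots,e_m\le0\}$ satisfies*

$$\kappa(P)\le2Q\,(N(W)+1)^{k+1}\,\Lambda\big((W+2n+2)^k\big).$$

*Proof.* Let the chain be $\ell_1,\dots,\ell_L$. By (7) and induction, $\ell_t\le R$ at the vertices of the cube, and so on the whole cube.

The functions $\ell_t$ may still take very negative values. We remove these by coefficient reduction, as in [5]. Write

$$\ell_t=\mu-\sum_j\alpha_j\bar y_j,$$

where $\alpha_j\ge0$ and each $\bar y_j$ is $y_j$ or $1-y_j$. Then $\mu$ is the maximum of $\ell_t$, so $\mu\le R$. If $\mu\le0$, put $\hat\ell_t=0$. Otherwise put

$$\hat\ell_t=\mu-\sum_j\min(\alpha_j,\mu)\,\bar y_j .$$

In both cases $\hat\ell_t\ge\ell_t$ on the cube and $\|\hat\ell_t\|\le nR$.

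Let $\theta_t=(2n+2)t$ and $K=(N(W)+1)^k\Lambda((W+2n+2)^k)$. We construct polytopes $P=P_0\supseteq P_1\supseteq\dots\supseteq P_L$ with

$$M\hat\ell_t\le\theta_t\quad\text{on }P_t. \tag{9}$$

Each will be obtained from the previous one by at most $N(W)(K+1)$ CG cuts.

Suppose that $P_{t-1}$ has been constructed. If $\mu\le0$, take $P_t=P_{t-1}$. Otherwise let

$$f=\lceil M\hat\ell_t\rceil-\theta_t,\qquad P'=P_{t-1}\cap\{f\ge1\}.$$

We claim that $\kappa(P')\le K+1$.

Take $h_1,\dots,h_k$ from (7). Let $\hat h_i$ be the same convex combination as $h_i$, with each $\ell_u$ replaced by $\hat\ell_u$. Then $\hat h_i\ge h_i$ on the cube and $\|\hat h_i\|\le nR$. The constraints of $P$ and the earlier cases of (9) give $M\hat h_i\le\theta_{t-1}$ on $P_{t-1}$. By (3), $M\hat\ell_t\ge\theta_t-n$ on $P'$. Therefore

$$\hat\ell_t>0\quad\text{and}\quad M(\hat h_i-\hat\ell_t)\le-(n+2)\qquad\text{on }P'. \tag{10}$$

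Let $J=\{j:\alpha_j\ge\mu\}$, and let $F$ be the face of the cube on which $\bar y_j=0$ for all $j\in J$. As $\hat\ell_t\le\mu(1-\sum_{j\in J}\bar y_j)$, we have $\sum_{j\in J}\bar y_j<1$ on $P'$. So one CG cut reduces $P'$ to $P'\cap F$.

Let $\rho_F$ be the map that sets $\bar y_j=0$ for $j\in J$, and put

$$d_i=\big\lceil M(\hat h_i-\hat\ell_t)\circ\rho_F\big\rceil+1,\qquad i=1,\dots,k.$$

These functions are integral and $\|d_i\|\le W$. By (3) and (10), all of them are nonpositive on $P'\cap F$.

On the other hand $\hat\ell_t=\ell_t$ on $F$. So by (7), for every 0-1 point $y$ there is an $i$ with $\hat h_i\ge h_i\ge\hat\ell_t$ at $\rho_F(y)$. For this $i$ we have $d_i(y)\ge1$. Thus $\{d_1\le0,\dots,d_k\le0\}$ contains $P'\cap F$ and has no 0-1 point. Proposition 4 gives $\kappa(P'\cap F)\le K$, which proves the claim.

Since $\theta_t\le M$, we have $\|1-f\|\le nMR+\theta_t+n+2\le W$. Apply Proposition 3 to $1-f$ and $P_{t-1}$. Every slice that occurs is contained in $P'$. So at most $N(W)(K+1)$ cuts give a polytope $P_t$ on which $f\le0$. This implies (9).

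Finally $\hat\ell_L$ is the constant $1/Q$, and $M/Q=(2n+3)Q>\theta_L$. So (9) forces $P_L=\emptyset$, and

$$\kappa(P)\le1+QN(W)(K+1)\le2Q(N(W)+1)K.$$ □

Note that only the $k$ differences $\hat h_i-\hat\ell_t$ enter the aggregated equation. The inequality $f\le0$ is reached by slicing, and contributes nothing to the size of that equation.

## 5. Shortening the coefficients

Fix $2\le k\le n^{1/200}$, and put $m=k+1$ and $Q=\lceil2^{n^{1/10}}\rceil$. Call an admissible system *easy* if some $k$-term tree of size at most $Q$ proves $z\ge1/Q$ for the associated problem. In this section $n$ is assumed to exceed a sufficiently large absolute constant.

**Proposition 9.** *Suppose that every admissible system of $m$ equations in $n$ variables, whose data (1) are at most $2^{n^2}$, is easy. Then for $0\le\beta\le n^2$,*

$$\Lambda(2^\beta)\le Q^3\,\Lambda\big(2^{k\beta/(k+1)}\,Q^{3k}\big). \tag{11}$$

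*Proof.* Let $E$ be integral with $\|E\|\le2^\beta$ and no 0-1 zero. Complementing variables changes neither $\kappa$ nor the norm. So we may take $E=ay-b$ with $0\le a_j\le2^{\beta+1}$.

Let $\Delta=\lceil2^{(\beta+1)/m}\rceil$, so that $2\le\Delta\le4\cdot2^{\beta/m}$. Expand the coefficients in base $\Delta$:

$$a=\sum_{i=1}^m\Delta^{i-1}g^i,$$

where $0\le g^i_j\le\Delta-1$ for $i<m$ and $0\le g^m_j\le\Delta$.

On the cube $0\le\sum_{l<i}\Delta^{l-1}g^ly\le n\Delta^{i-1}$. Hence, when $E=0$ and the values $g^my,\dots,g^{i+1}y$ are fixed, $g^iy$ varies by at most $n$. Applying Proposition 2 iv) to $g^my,\dots,g^1y$ in turn gives

$$\kappa(\{E=0\})\le(n+3)^m\max_P\kappa(P), \tag{12}$$

where $P$ ranges over the polytopes $\{E=0,\ g^1y=v_1,\dots,g^my=v_m\}$ with integer $v_i$.

Consider a nonempty such $P$. Then $\sum_i\Delta^{i-1}v_i=b$, so $P$ is defined by the equations $e_i=g^iy-v_i=0$ alone. These equations form an admissible system. Also $0\le v_i\le n\Delta$. It follows that $\|e_i\|\le R$ for $i=0,\dots,m$, where $R=mn\Delta$, and that the data (1) are at most $(m+1)n\Delta\le2^{n^2}$.

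By assumption, a $k$-term tree of size at most $Q$ proves $z\ge1/Q$. By Proposition 2 iii), $\kappa(P)$ is at most the sum of $\kappa(P\cap\Phi)$ over the faces $\Phi$ of its leaves. For each leaf, $P\cap\Phi\subseteq\{e_0\circ\rho\le0,\dots,e_m\circ\rho\le0\}$ and $\|e_i\circ\rho\|\le R$. Propositions 7 and 8 now give

$$\kappa(P)\le2Q^2(N(W)+1)^{m}\,\Lambda\big((W+2n+2)^k\big), \tag{13}$$

with $W$ as in (8). This bound also holds when $P$ is empty.

As $Q$ exceeds every fixed power of $n$,

$$W+2n+2=2mn^2(2n+3)\Delta Q^2+3n+4\le2^{\beta/m}Q^3.$$

In particular $W\le2^{n^2}$, so $N(W)+1\le n^4$. Finally $m\le n^{1/200}+1$ gives $2(n+3)^mn^{4m}\le Q$. Substituting these estimates in (12) and (13) gives (11). □

*Proof of Theorem 1.* Suppose that the hypothesis of Proposition 9 holds. Put $\beta_0=n^2$ and

$$\beta_{t+1}=\frac{k}{k+1}\,\beta_t+3k\log Q.$$

The fixed point of this recursion is $\beta^*=3k(k+1)\log Q$, which is less than $n^2$. Moreover

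$$\beta_t-\beta^*=\Big(\frac k{k+1}\Big)^t(n^2-\beta^*).$$

So every $\beta_t$ lies in $[0,n^2]$, and $\beta_T\le\beta^*+1$ for $T=\lceil2(k+1)\ln n\rceil$.

Apply (11) $T$ times, and then Proposition 5. This gives

$$\log\Lambda(2^{n^2})\le3T\log Q+1+\lceil\log n\rceil\log\big(2^{\beta^*+2}+3\big)=O(k^2\log n\,\log Q).$$

The right-hand side is $O(n^{11/100}\log n)$. As $11/100<1/9$, this contradicts Proposition 6 for large $n$.

Hence some admissible system of $k+1$ equations, with data (1) at most $2^{n^2}$, is not easy. Its associated problem has $V_{LP}=v$ and $V_{IP}\le v-1$. Every $k$-term tree of size at most $Q$ has bound greater than $v-1/Q\ge v-2^{-n^{1/10}}$. □

## 6. Comments

The families of [17] describe part of the convex hull of one mixed knapsack row. Theorem 1 shows that even a complete description, applied repeatedly to arbitrary aggregations, does not give a short approximate derivation for every set of three rows. Passing to $r$-row cuts for a fixed $r$ does not remove the obstacle, which reappears with $r+2$ rows.

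The effect does not depend on exact ties in the data. Replace each $e_i$ in (2) by a real affine function $e_i'$ with $\|e'_i-e_i\|\le\eta$. Given a tree that proves $z\ge\gamma$ for the new system, lower every cut by $\eta$. The result proves $z\ge\gamma-\eta$ for the old system. So the perturbed problem has gap at least $1-2\eta$, while a tree of size at most $Q$ improves its bound by less than $1/Q+2\eta$.

The two restrictions on the algorithm are both needed. Suppose that the cutoff $z\le1/2$ is added as a constraint. Then $m+1$ CG cuts give $e_i\le0$ for all $i$, and hence $e_1=\dots=e_m=0$. These equations can be aggregated into one equation $E=0$ without 0-1 solutions, as in Example 1. The knapsack cut $E\le-1$ from the row $E\le0$ then proves infeasibility. Similarly, branching on $e_i\ge1$ or $e_i\le0$ for $i=0,\dots,m$ proves $z\ge1$ with $m+2$ leaves and one such cut. On these instances, therefore, either a cutoff row or general branching makes exact knapsack cuts exponentially more effective.

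The theorem is an asymptotic worst-case statement. The proof does not say at which stage of the recursion the hard system occurs, so an explicit family remains to be found.

We have also not settled the case of two constraints, or more generally of $r+1$ constraints and $r$-row cuts. In our argument a two-term cut costs as many bits as two equations, and a third equation is needed to make the coefficients shrink.

## References

1. Balas, E. (1979): Disjunctive Programming. Ann. Discrete Math. **5**, 3–51
2. Basu, A., Bonami, P., Cornuéjols, G., Margot, F. (2011): On the Relative Strength of Split, Triangle and Quadrilateral Cuts. Math. Program. **126**, 281–314
3. Cook, W., Coullard, C.R., Turán, G. (1987): On the Complexity of Cutting-Plane Proofs. Discrete Appl. Math. **18**, 25–38
4. Cook, W., Kannan, R., Schrijver, A. (1990): Chvátal Closures for Mixed Integer Programming Problems. Math. Program. **47**, 155–174
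5. Crowder, H., Johnson, E.L., Padberg, M.W. (1983): Solving Large Scale Zero-One Linear Programming Problems. Oper. Res. **31**, 803–834
6. Dadush, D., Tiwari, S. (2020): On the Complexity of Branching Proofs. In: 35th Computational Complexity Conference
7. Dash, S. (2010): On the Complexity of Cutting-Plane Proofs Using Split Cuts. Oper. Res. Lett. **38**, 109–114
8. Dash, S., Dubey, Y. (2021): On Polytopes with Linear Rank with respect to Generalizations of the Split Closure. arXiv:2110.04344
9. Dash, S., Günlük, O. (2013): On t-Branch Split Cuts for Mixed-Integer Programs. Math. Program. **141**, 591–599
10. Del Pia, A., Weismantel, R. (2012): On Convergence in Mixed Integer Programming. Math. Program. **135**, 397–412
11. Eisenbrand, F., Schulz, A.S. (2003): Bounds on the Chvátal Rank of Polytopes in the 0/1-Cube. Combinatorica **23**, 245–261
12. Filmus, Y., Hrubeš, P., Lauria, M. (2016): Semantic Versus Syntactic Cutting Planes. In: STACS 2016, LIPIcs **47**, 35:1–35:13
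13. Fleming, N., Göös, M., Impagliazzo, R., Pitassi, T., Robere, R., Tan, L.-Y., Wigderson, A. (2026): On the Power and Limitations of Branch and Cut. Theory Comput. **22**(2), 1–38
14. Fukasawa, R., Goycoolea, M. (2011): On the Exact Separation of Mixed Integer Knapsack Cuts. Math. Program. **128**, 19–41
15. Hansen, K.A., Podolskii, V.V. (2010): Exact Threshold Circuits. In: 25th IEEE Conference on Computational Complexity, 270–279
16. Hrubeš, P., Pudlák, P. (2018): A Note on Monotone Real Circuits. Inf. Process. Lett. **131**, 15–19
17. Marchand, H., Wolsey, L.A. (1999): The 0-1 Knapsack Problem with a Single Continuous Variable. Math. Program. **85**, 15–33
18. Marchand, H., Wolsey, L.A. (2001): Aggregation and Mixed Integer Rounding to Solve MIPs. Oper. Res. **49**, 363–371
19. Nederlof, J., van Leeuwen, E.J., van der Zwaan, R. (2012): Reducing a Target Interval to a Few Exact Queries. In: MFCS 2012, Lecture Notes in Computer Science **7464**, 718–727
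20. Owen, J.H., Mehrotra, S. (2001): A Disjunctive Cutting Plane Procedure for General Mixed-Integer Linear Programs. Math. Program. **89**, 437–448
21. Pudlák, P. (1997): Lower Bounds for Resolution and Cutting Plane Proofs and Monotone Computations. J. Symb. Log. **62**, 981–998
22. Schrijver, A. (1980): On Cutting Planes. Ann. Discrete Math. **9**, 291–296
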